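\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{{\bf An Average-Case Inference Algorithm for Sequential
Diagnosis in Multilayer Noisy-OR Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Heckerman's quickscore performs inference in a two-layer
noisy-{\sc or} network in time exponential only in $m^{+}$, the number of
positive findings. We consider acyclic noisy-{\sc or} networks of any depth,
in which diseases may cause one another and may act through hidden states.
In these networks, approximate inference is NP-hard with one positive and
one negative finding. We show that negative findings are nevertheless cheap
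on average, even when tests are chosen adaptively. Suppose that a patient is
drawn from the network and examined by an arbitrary, unknown strategy that
orders tests in $r$ rounds. A randomized algorithm, {\em prunescore},
estimates the probability of the findings and samples the posterior
distribution, with error $\eps$ on average over patients. For a network of
size $n$ and depth $d$, it takes time
$n^{O(1)}\min\{(2r)^{O(m^{+})}\eps^{-O(1)},\,(2^{m^{+}}/\eps)^{O(d)}\}$.
The proof bounds fractional moments of the estimator, uniformly over all
strategies. We leave open the case in which both $r$ and $d$ are large.
\end{abstract}

\section{Introduction}

A diagnostic work-up usually produces a few abnormal findings and many
normal ones. The quickscore algorithm \cite{Heckerman} exploits this
imbalance. Its cost is exponential in the number of positive findings, and
only linear in the number of negative findings. It applies to two-layer
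noisy-{\sc or} networks such as QMR-DT. Heckerman observed that realistic
models also need causal links among diseases and hidden pathophysiologic
states, and that quickscore does not extend to them in a straightforward way.

Such multilayer networks have since been built \cite{Pradhan}. Inference in
noisy-{\sc or} networks has been attacked by search \cite{Huang}, by
variational bounds \cite{Jaakkola} and by compilation \cite{Chavira}. None of
these methods has a guarantee like quickscore's beyond two layers. For a
single positive finding and no negative ones, polynomial-time approximation
follows from recent work on network reliability \cite{Amarilli,FengGuo,FFG}.
Negative findings are the obstacle. Adding just one makes approximation
NP-hard in the worst case (Section~\ref{sec:weak}).

We therefore ask about the cases that the network itself generates. Here we
must allow for the way in which findings are gathered. A physician chooses
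each test in the light of earlier results, so the set of observed nodes
depends on the patient, and the inference algorithm does not know the
physician's strategy. Logic sampling \cite{Henrion} works for every strategy.
With $m$ possible tests, however, it can need about $m^{m^{+}}$ trials on
typical cases.

In this paper, we present {\em prunescore}, an algorithm whose error is small
on average over patients drawn from the network, whatever the strategy. For
networks of bounded depth, it takes time $2^{O(m^{+})}$ times a polynomial,
even if the tests are chosen one at a time. For networks of arbitrary depth,
it takes time $(2r)^{O(m^{+})}$ times a polynomial, if the tests are ordered
in $r$ rounds of any size. In particular, polylogarithmically many rounds
cost only a function of $m^{+}$ times a fixed polynomial. Neither bound
restricts the number of negative findings, the degrees of the nodes, or the
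probabilities in the network.

\section{The Multilayer Model}

A {\em noisy-{\sc or} network} $G$ is a directed acyclic graph with a source
$o$ that has no incoming arcs. Each arc $e$ is {\em open} with probability
$\theta_e$, independently of the others. An open arc means that its tail, if
present, causes its head to be present. Arcs out of $o$ represent priors and
leaks. For a set of nodes $U$, let $R(U)$ be the set of nodes reachable from
$U$ by open paths, including $U$ itself. The set of nodes present in the
patient is $R=R(\{o\})$.

The {\em size} $n$ is the number of nodes plus the number of arcs. The
{\em level} of a node is the largest number of nodes other than $o$ on a path
that ends there. The {\em depth} $d\geq1$ is the largest level, so QMR-DT has
depth two. We write $U+u$ for $U\cup\{u\}$, and $G-A$ for the network with
the nodes of $A$ deleted. Deleted nodes reach nothing.

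A {\em strategy} proceeds in rounds. In each round it either stops or chooses
a set of untested nodes other than $o$, and learns which of them are present.
Its choices may depend on the earlier results in any way. A {\em case}
$F=(F^{+},F^{-})$ lists the nodes found present and absent when it stops. The
strategy produces $F$ exactly when $F^{+}\subseteq R$ and
$F^{-}\cap R=\emptyset$. We denote this event by $F$ as well, and its
probability by $p(F)$. Let $m^{+}=|F^{+}|$, and let $r\geq1$ be the number of
rounds used. Both vary from case to case. We take strategies to be
deterministic; the results extend to randomized strategies by conditioning on
their coins.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes a noisy-{\sc or} network, a case
$F$, its number of rounds $r$, and $0<\eps\leq1/2$, runs in time
\[
n^{O(1)}\min\left\{(2r)^{O(m^{+})}\eps^{-O(1)},\
(2^{m^{+}}/\eps)^{O(d)}\right\},
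\]
and returns a number $\hat p$ and a set of nodes $\hat R$. If $F$ is obtained
by applying any strategy to a patient drawn from the network, then
\begin{enumerate}
\item[(a)] $|\hat p-p(F)|\leq\eps\,p(F)$ with probability at least $1-\eps$,
over the patient and the algorithm's coins; and
\item[(b)] the total variation distance between the law of $\hat R$ and the
posterior law of $R$ given $F$ is at most $\eps$ in expectation over $F$.
\end{enumerate}
\end{theorem}

All implied constants are absolute. Times count arithmetic operations and
biased coin flips. By part (b), repeated runs estimate the posterior
probabilities of all diseases at once.

We use two known correlation inequalities. {\em Harris's inequality}
\cite{Harris} says that two increasing events of independent bits are
nonnegatively correlated, as are two decreasing events. The second is due to
van den Berg, H\"aggstr\"om and Kahn \cite[Theorem~3.2]{BHK}.

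\begin{quote}
{\em BHK inequality.} In a directed graph with independently open arcs, let
$U$ and $X$ be disjoint sets of nodes. Given $R(U)\cap X=\emptyset$, any two
increasing functions of $R(U)$ are nonnegatively correlated.
\end{quote}

The published statement has a single source; a set of sources is handled by
merging them. We also use a {\em reversed form}. Let $Z^{*}$ be a random set
that includes nodes independently, and let $D$ be the set of nodes with an
open path to $Z^{*}$. Given $D\cap U=\emptyset$, any two increasing functions
of $D$ are nonnegatively correlated. To see this, represent $Z^{*}$ by random
arcs into a new node, and reverse all arcs.

\section{The Prunescore Algorithm}\label{sec:alg}

We first deal with the negative findings. Fix a case $F$, and let $D$ be the
random set of nodes that have an open path to $F^{-}$, including $F^{-}$
itself. Define the {\em score} $\xi_F(D)$ to be the probability that $o$
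reaches all of $F^{+}$ in $G-D$, with $\xi_F(D)=0$ if $o\in D$. The score is
a decreasing function of $D$.

The event that $D$ takes a given value depends only on arcs whose heads lie
in that set, and it forces every arc that enters the set from outside to be
closed. Given $D$ with $o\notin D$, therefore, $R$ is distributed as the set
of present nodes of $G-D$. It follows that
\begin{equation}\label{eq:mix}
\xi_F(D)=\Pr(F\mid D),\qquad p(F)=\E\,\xi_F(D).
\end{equation}
Thus the posterior is a mixture of posteriors of pruned networks that have
only positive findings. Prunescore estimates this mixture in three steps.

\begin{enumerate}
\item Draw $M$ independent copies $D^{(1)},\ldots,D^{(M)}$ of $D$, by
simulating the arcs and searching backward from $F^{-}$.
\item Estimate each score $\xi_F(D^{(i)})$, and return the average as
$\hat p$.
\item Choose $i$ with probability proportional to its estimated score. Sample
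$\hat R$ from $G-D^{(i)}$, given that all of $F^{+}$ is present. If all the
estimates are zero, return any set.
\end{enumerate}

The main question is how large $M$ must be, and we answer it in the next
section. Steps 2 and 3 need a subroutine for positive findings, which we give
for completeness. It combines the self-reduction of Jerrum, Valiant and
Vazirani \cite{JVV} with the reuse of stored samples, as in Arenas et al.\
\cite{ACJR} and Feng and Guo \cite{FengGuo}. For a fixed set $T$ of $k$ nodes
and for $S\subseteq T$, write $Q(U,S)=\Pr(S\subseteq R(U))$.

\begin{lemma}\label{lem:pos}
Let $0<\eta<1$. In time $2^{O(k)}(n/\eta)^{O(1)}$ we can estimate
$Q(\{o\},T)$ within a factor $1\pm\eta$, with probability at least $1-\eta$.
If $Q(\{o\},T)>0$, we can in the same time sample $R$ given $T\subseteq R$,
within total variation distance $\eta$.
\end{lemma}

\begin{proof}
Put a new node in the middle of every arc, so that there are $n$ nodes, and
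fix a topological order. Give each node an independent switch. The switch of
an original node is always on, and the switch on arc $e$ is on with
probability $\theta_e$. A reached node whose switch is on reaches all its
children. Let $\omega$ denote a setting of the switches.

Let $A\oplus_u\omega$ be the union of $A$ and the nodes reached from $u$ in
$G-A$ under $\omega$. Let $h(A,U,S)$ be the probability that $U$ reaches all
of $S\setminus A$ in $G-A$. We have
\begin{gather}
h(A,U+u,S)=\E\,h(A\oplus_u\omega,U,S),\qquad
h(A,U,S)\leq Q(U,S\setminus A),\label{eq:h}\\
Q(U,S)\,Q(U',S')\leq Q(U\cup U',S\cup S').\label{eq:harris}
\end{gather}
The identity comes from exploring from $u$ first, and (\ref{eq:harris}) is
Harris's inequality.

Put $\tau=\eta/(6n)$ and $\delta=\tau/(2^{k+2}n)$, and let $N$ be an integer
chosen below. By Hoeffding's inequality, a sum of at most $2^kN$ independent
terms in $[0,2x/N]$ deviates from its mean by more than $\delta x$ with
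probability at most
\begin{equation}\label{eq:hoeff}
2\exp(-N\delta^2/2^{k+1}).
\end{equation}

A {\em bank} for a node $u$ is a measure $\mu_u$ carried by at most $2^kN$
settings. We call it {\em accurate} if, for all $A$, $U$ and $S$,
\begin{equation}\label{eq:bank}
\left|\int h(A\oplus_u\omega,U,S)\,d\mu_u-h(A,U+u,S)\right|
\leq\delta\,Q(U+u,S\setminus A).
\end{equation}
We show that accurate banks give estimates of $Q$, and that estimates for the
nodes after $u$ give an accurate bank for $u$.

\smallskip
{\em From banks to estimates.} Let $u_1,\ldots,u_l$ have accurate banks, and
put $P_i=\{u_1,\ldots,u_i\}$. We build measures $\nu_i$ on sets of nodes,
starting with a unit mass $\nu_0$ at $\emptyset$. Let $\nu_i'$ be the image
of $\nu_{i-1}\times\mu_{u_i}$ under $\oplus_{u_i}$. For each $S'\subseteq T$,
replace the part of $\nu_i'$ on $\{A:A\cap T=S'\}$ by $N$ independent draws
from that part, which share its mass equally. Call the result $\nu_i$. We
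claim that, unless a deviation bounded by (\ref{eq:hoeff}) occurs,
\begin{equation}\label{eq:inv}
\int h(A,U,S)\,d\nu_i\in(1\pm i2^{k+2}\delta)\,Q(P_i\cup U,S)
\quad\mbox{for all $U$ and $S$}.
\end{equation}

This is exact for $i=0$. Assume it for $i-1$. Taking $U=\emptyset$ gives
$\nu_{i-1}\{A\supseteq S'\}\leq2Q(P_{i-1},S')$. By (\ref{eq:bank}) and
(\ref{eq:harris}), the integrals $\int h(A,U,S)\,d\nu_i'$ and
$\int h(A,U+u_i,S)\,d\nu_{i-1}$ differ by at most
\[
\delta\sum_{S'\subseteq S}2Q(P_{i-1},S')\,Q(U+u_i,S\setminus S')
\leq2^{k+1}\delta\,Q(P_i\cup U,S).
\]
In particular, $\nu_i'\{A\supseteq S'\}\leq2Q(P_i,S')$. A draw with
$A\cap T=S'$ therefore contributes at most
\[
(2/N)\,Q(P_i,S')\,Q(U,S\setminus S')\leq(2/N)\,Q(P_i\cup U,S)
\]
to the integral in (\ref{eq:inv}). The draws preserve the mean, so by
(\ref{eq:hoeff}) they add a relative error of at most $\delta$. This proves
the claim. Hence $\hat Q(P_l,S)=\nu_l\{A\supseteq S\}$ lies in
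$(1\pm\tau)Q(P_l,S)$.

\smallskip
{\em From estimates to a bank.} Suppose that we have such estimates for all
sets of nodes after $u$, and that $Q(\{u\},S')>0$. We sample a setting in
which $u$ reaches $S'$, starting in state $(\{u\},S')$. In state $(U,S)$, let
$v$ be the first node of $U$. Remove $v$ from $U$ and from $S$, and add its
children to $U$ if its switch is on. The value $Q(U,S)$ is the average of $Q$
over the two possible next states, under the prior of the switch. We choose
the switch with probability proportional to its prior times $\hat Q$ of the
next state. The process ends in state $(\emptyset,\emptyset)$, and we draw
the unvisited switches from their priors.

Every setting of positive prior probability in which $u$ reaches $S'$ can
arise. Let $W$ be its prior probability divided by its sampling probability.
With exact estimates, $W$ would telescope to $Q(\{u\},S')$. Since
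$((1+\tau)/(1-\tau))^n\leq e^{3\tau n}=e^{\eta/2}$, we have
\begin{equation}\label{eq:W}
e^{-\eta/2}\,Q(\{u\},S')\leq W\leq e^{\eta/2}\,Q(\{u\},S').
\end{equation}
For each such $S'$, take $N$ independent samples. Keep those in which the set
of nodes of $T$ reached from $u$ is exactly $S'$, and give each mass $W/N$.
Together they form $\mu_u$, whose mean is the prior. By (\ref{eq:h}) and
(\ref{eq:harris}), each sample contributes at most
\[
(2/N)\,Q(\{u\},S')\,Q(U,S\setminus(A\cup S'))
\leq(2/N)\,Q(U+u,S\setminus A)
\]
to the integral in (\ref{eq:bank}). So (\ref{eq:hoeff}) bounds the
probability that any given instance of (\ref{eq:bank}) fails.

\smallskip
We build the banks in reverse topological order. For the analysis, imagine
that the estimates for every set of nodes are computed, with their own coins,
as soon as the necessary banks exist. The algorithm computes only those that
it uses, and stores them. There are $2^{O(n)}$ deviations to exclude. Thus
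some $N=O(2^k\delta^{-2}(n+\log(1/\eta)))$ makes the total probability of
failure at most $\eta/2$. We return $\hat Q(\{o\},T)$ and one further sample
started from $(\{o\},T)$. By (\ref{eq:W}), that sample has error at most
$\eta/2$ when nothing has failed. The time is polynomial in $n$ and $2^kN$.
\end{proof}

\section{Run-Time Analysis of Prunescore}

The sets $D^{(i)}$ are drawn without regard to the positive findings. The
danger is that $p(F)$ comes mostly from rare sets $D$ that happen to spare an
explanation of $F^{+}$. An adaptive strategy adds to this danger, because it
can place negative findings next to that explanation. The following theorem
limits the damage. We write $\|\xi\|_q=(\E\,\xi^q)^{1/q}$.

\begin{theorem}\label{thm:moment}
For every noisy-{\sc or} network and every strategy,
\begin{align}
\sum_F 2^{-m^{+}}\,\|\xi_F\|_{1+1/(2d)}&\leq1,\label{eq:depth}\\
\sum_F (20r^2)^{-m^{+}}\,\|\xi_F\|_{4/3}&\leq1,\label{eq:rounds}
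\end{align}
where the sums run over the cases of the strategy.
\end{theorem}

For comparison, $\sum_F\|\xi_F\|_1=\sum_Fp(F)=1$. We begin with the simpler
bound.

\begin{proof}[Proof of (\ref{eq:depth})]
For a fixed case and a fixed set $U$, let
$a_F(U)=\Pr(R(U)\cap F^{-}=\emptyset)=\Pr(D\cap U=\emptyset)$. Let $R_i$ be
the set of present nodes of level $i$, so that $R_0=\{o\}$. We first show
that, for a random patient and the resulting case,
\begin{equation}\label{eq:layer}
\E\left[2^{-m^{+}}a_F(R_i)^{-1/2}\right]\leq1.
\end{equation}

Condition on all arcs whose heads have level at most $i$. This determines the
set $U$ of present nodes of level at most $i$. The remaining arcs form an
independent network $G'$, and $R$ is the set reached from $U$ in $G'$. Reveal
the test results one at a time. Let $\pi_j$ be the conditional probability
that test $j$ is positive, given the earlier results. By the BHK inequality
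in $G'$, the probability that test $j$ is negative, given only the earlier
{\em negative} results, is at least $1-\pi_j$. All paths from $R_i$ lie in
$G'$, so
\[
a_F(R_i)\ \geq\ \Pr\nolimits_{G'}(R(U)\cap F^{-}=\emptyset)\ \geq
\prod_{j\ {\rm negative}}(1-\pi_j).
\]
Now form the product that has a factor $1/2$ for each positive test and a
factor $(1-\pi_j)^{-1/2}$ for each negative test. It is a supermartingale,
because $\pi/2+\sqrt{1-\pi}\leq1$. This proves (\ref{eq:layer}).

Nodes of level $d$ have no children, so $a_F(R_d)=1$. Harris's inequality
then gives $a_F(R)\geq\prod_{i=0}^{d-1}a_F(R_i)$. Put $c=1/(2d)$. By
(\ref{eq:layer}) and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:all}
\E\left[2^{-m^{+}}a_F(R)^{-c}\right]\leq1.
\end{equation}

Fix a case with $p(F)>0$ and a possible value of $D$ with $\xi_F(D)>0$. Let
$D'$ be an independent copy of the random set $D$. If the present set of
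$G-D$ contains $F^{+}$ and avoids $D'$, then $o$ still reaches $F^{+}$ in
$G-(D\cup D')$. Therefore
\[
p(F)=\E\,\xi_F(D')\geq\E\,\xi_F(D\cup D')
\geq\xi_F(D)\,\E[a_F(R)\mid D,F].
\]
By Jensen's inequality, $(\xi_F(D)/p(F))^c\leq\E[a_F(R)^{-c}\mid D,F]$.
Multiply by $\xi_F(D)=\Pr(F\mid D)$ and average over $D$. Since
$p(F)\leq\|\xi_F\|_{1+c}$, we obtain
\[
\|\xi_F\|_{1+c}\leq\E[\xi_F^{1+c}]\,/\,p(F)^c
\leq\E\left[\one_F\,a_F(R)^{-c}\right].
\]
Summing with weights $2^{-m^{+}}$ and using (\ref{eq:all}) completes the
proof.
\end{proof}

That argument pays once for every level. To remove the dependence on depth,
we bound the norm of the score by a quantity $V$ that is defined one arc at a
time. We then show that $V$ can be passed from each round of the strategy to
the next.

Let $Z$ be a set of nodes, which will be the nodes tested so far. Let $Z^{*}$
contain each node of $Z$ independently with probability $1/2$. This is the
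ghost field of percolation theory \cite{Aizenman}; it lets us treat all
outcomes of a round together. List the arcs as $e_1,\ldots,e_L$, so that the
arcs into any node precede the arcs out of it. Let $G_i$ have all the nodes
and the arcs $e_{i+1},\ldots,e_L$. Let $D_i$ be the set of nodes with an open
path to $Z^{*}$ in $G_i$, and put $a_i(U)=\Pr(D_i\cap U=\emptyset)$. This is
positive, because $Z^{*}$ may be empty.

For the arc $e_i=(v,u)$ and a set $U$, define
\[
\theta=\theta_{e_i}\one[v\in U],\qquad
\rho=\frac{a_i(U+u)}{a_i(U)},\qquad
\bar\rho=1-\theta+\theta\rho.
\]
The node $v$ has no incoming arcs in $G_{i-1}$. Hence $D_{i-1}=D_i+v$ if
$e_i$ is open and $u\in D_i$, and $D_{i-1}=D_i$ otherwise. In particular,
$a_{i-1}(U)=\bar\rho\,a_i(U)$.

For an exponent $1/2\leq s<1$ and a nonnegative function $g$ on sets of
nodes, define $V(Z,s,g)=V_0(\{o\})$ by the recursion
\begin{equation}\label{eq:V}
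\begin{aligned}
V_L(U)&=g(U)\,2^{-s|U\cap Z|},\\
V_{i-1}(U)&=(\bar\rho^{\,s}-\theta\rho^s)\,V_i(U)+\theta\,V_i(U+u).
\end{aligned}
\end{equation}
The coefficients are nonnegative, since $\bar\rho\geq\rho$. Thus $V$ is
linear and increasing in $g$. Write $g_T(U)=\one[T\subseteq U]$. We need
three properties of $V$.

\begin{lemma}\label{lem:norm}
Let $f$ be the probability, given $D_0$, that $o$ reaches all of $T$ in
$G-D_0$, with $f=0$ if $o\in D_0$. Then $\|f\|_{1/s}\leq V(Z,s,g_T)$.
\end{lemma}

\begin{proof}
Put $q=1/s$. Let $f_i(U)$ be $\one[D_i\cap U=\emptyset]$ times the
probability that $U$ reaches all of $T$ in $G_i-D_i$. We show that
$\|f_i(U)\|_q\leq V_i(U)$ by downward induction on $i$. For $i=L$ there is
equality. For the step at $e_i=(v,u)$, set
\[
\alpha=\|\one[u\notin D_i]\,f_i(U)\|_q,\qquad
\beta=\|f_i(U+u)\|_q,\qquad
\gamma=\|f_i(U)\|_q.
\]
Clearly $\alpha\leq\beta$ and $\alpha\leq\gamma$. Both $f_i(U)^q$ and
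$\one[u\notin D_i]$ are decreasing in $D_i$. The reversed BHK inequality
therefore gives $\alpha^q\geq\rho\gamma^q$.

If $v\notin U$, then $f_{i-1}(U)=f_i(U)$ and $V_{i-1}(U)=V_i(U)$. Suppose
that $v\in U$. Then
\[
f_{i-1}(U)=
\begin{cases}
\one[e_i\mbox{ closed}]\,f_i(U)&\mbox{if }u\in D_i,\\
(1-\theta)f_i(U)+\theta f_i(U+u)&\mbox{if }u\notin D_i.
\end{cases}
\]
Two applications of Minkowski's inequality give
\begin{align*}
\|f_{i-1}(U)\|_q
&\leq\left[(1-\theta)(\gamma^q-\alpha^q)
   +(\alpha+\theta(\beta-\alpha))^q\right]^{1/q}\\
&\leq\left[(1-\theta)\gamma^q+\theta\alpha^q\right]^{1/q}
   -\theta\alpha+\theta\beta.
\end{align*}
The last expression is nonincreasing in $\alpha$ on $[0,\gamma]$, because the
bracket is at least $\alpha^q$. We may therefore replace $\alpha$ by its
lower bound $\rho^s\gamma$. The result is
$(\bar\rho^{\,s}-\theta\rho^s)\gamma+\theta\beta$, which is at most
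$V_{i-1}(U)$.
\end{proof}

\begin{lemma}\label{lem:mono}
If $g$ is increasing and $Z\subseteq Z'$, then $V(Z',s,g)\leq V(Z,s,g)$.
\end{lemma}

\begin{proof}
By the reversed BHK inequality,
$\rho=\Pr(u\notin D_i\mid D_i\cap U=\emptyset)$ is increasing in $U$. We
claim that it is decreasing in $Z$. Use primes for the quantities defined
from $Z'$, and couple the random sets so that $Z^{*}=Z'^{*}\cap Z$. Let
$b_U(D_i)$ be the probability that $U$ reaches no node of $Z'^{*}\setminus Z$
in $G_i-D_i$. This is increasing in $D_i$ and decreasing in $U$. Conditioning
on $D_i$ as in (\ref{eq:mix}), we have
\begin{align*}
\frac{a_i'(U+u)}{a_i(U+u)}
&\leq\E[b_U(D_i)\mid D_i\cap(U+u)=\emptyset]\\
&\leq\E[b_U(D_i)\mid D_i\cap U=\emptyset]=\frac{a_i'(U)}{a_i(U)},
\end{align*}
where the second inequality is again the reversed BHK inequality. Hence
$\rho'\leq\rho$.

Now let $H_i(U)=V_i(U)/a_i(U)^s$. The recursion (\ref{eq:V}) becomes
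$H_L=g$ and
\[
H_{i-1}(U)=(1-w)H_i(U)+wH_i(U+u),\qquad w=\theta(\rho/\bar\rho)^s.
\]
The ratio $\rho/\bar\rho$ is increasing in $\rho$. So $w\in[0,1]$ is
increasing in $U$ and decreasing in $Z$. Downward induction shows first that
$H_i$ is increasing in $U$, and then that it is decreasing in $Z$. Finally,
$a_0'\leq a_0$.
\end{proof}

\begin{lemma}\label{lem:trade}
If $1/2\leq t\leq s<1$ and $g'(U)=g(U)\,2^{(s-t)|U\cap Z|}$, then
$V(Z,s,g')\leq V(Z,t,g)$.
\end{lemma}

\begin{proof}
The two recursions have the same values at $i=L$. It suffices to show that
$\bar\rho^{\,s}-\theta\rho^s\leq\bar\rho^{\,t}-\theta\rho^t$. Let
$\psi(x)=x^t-x^s$. On $(0,1]$,
\[
\psi''(x)=-t(1-t)x^{t-2}+s(1-s)x^{s-2}\leq0,
\]
since $t(1-t)\geq s(1-s)$. By concavity,
$\psi(\bar\rho)\geq(1-\theta)\psi(1)+\theta\psi(\rho)=\theta\psi(\rho)$,
which is the required inequality.
\end{proof}

\begin{proof}[Proof of (\ref{eq:rounds})]
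Put
\[
s_j=\frac34-\frac1{4(j+1)}\quad(j\geq0),\qquad
z_j=2^{s_j-s_{j-1}}-1\geq\frac{\ln2}{8j^2}\quad(j\geq1).
\]
Consider a record of $j$ rounds, with tested set $Z$ and positive set $T$.
Define its {\em value} to be $V(Z,s_j,g_T)$, multiplied by a factor $z_i$ for
each positive finding of each round $i\leq j$. The empty record has value
$V(\emptyset,1/2,1)=1$.

Suppose that, after a record $(Z,T)$ of $j-1$ rounds, the strategy tests the
set $Y$. Let $Z'=Z\cup Y$. Then
\[
\sum_{S\subseteq Y}z_j^{|S|}g_{T\cup S}(U)
=g_T(U)(1+z_j)^{|U\cap Y|}
\leq g_T(U)\,2^{(s_j-s_{j-1})|U\cap Z'|}.
\]
Linearity, Lemma~\ref{lem:trade} and Lemma~\ref{lem:mono} give
\[
\sum_{S\subseteq Y}z_j^{|S|}\,V(Z',s_j,g_{T\cup S})
\leq V(Z',s_{j-1},g_T)\leq V(Z,s_{j-1},g_T).
\]
Whatever $Y$ is, the values of the continuations of a record thus sum to at
most the value of that record. Hence the values of all cases sum to at most
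one.

Now take a case $F$ with $r$ rounds, and let $T=F^{+}$ and
$Z=F^{+}\cup F^{-}$. With probability $2^{-m^{+}}$, independently of the
arcs, $Z^{*}\subseteq F^{-}$. On that event $D_0\subseteq D$, so the variable
$f$ of Lemma~\ref{lem:norm} is at least $\xi_F(D)$. Since $1/s_r\geq4/3$,
\[
2^{-3m^{+}/4}\,\|\xi_F\|_{4/3}\leq\|f\|_{4/3}\leq\|f\|_{1/s_r}
\leq V(Z,s_r,g_T).
\]
For $j\leq r$ we have $2^{-3/4}z_j\geq1/(20r^2)$. The value of $F$ is
therefore at least $(20r^2)^{-m^{+}}\|\xi_F\|_{4/3}$.
\end{proof}

It is now a short step to the running time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar\xi$ be the average of the $M$ exact scores. For $1<q\leq2$,
\begin{equation}\label{eq:lln}
\E\,|\bar\xi-p(F)|\leq3\,\|\xi_F\|_q\,M^{1/q-1}.
\end{equation}
Indeed, split each score at the threshold $M^{1/q}\|\xi_F\|_q$. The scores
above it contribute at most $\|\xi_F\|_qM^{1/q-1}$ to the mean, and the
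average of the rest has standard deviation at most that same quantity. Choose
\[
M=\left\lceil\min\left\{\left(24(20r^2)^{m^{+}}/\eps^2\right)^4,\
\left(24\cdot2^{m^{+}}/\eps^2\right)^{2d+1}\right\}\right\rceil.
\]
Apply (\ref{eq:rounds}) to the cases in which the first term is smaller, and
(\ref{eq:depth}) to the others. By (\ref{eq:lln}),
\begin{equation}\label{eq:total}
\sum_F\E\,|\bar\xi-p(F)|\leq\eps^2/4.
\end{equation}
Carry out Steps 2 and 3 by separate calls to Lemma~\ref{lem:pos}, with
$\eta=\eps/(10M)$. This gives the stated running time. With probability at
least $1-\eps/10$, all $M$ estimates are within a factor $1\pm\eta$.

By (\ref{eq:total}) and Markov's inequality,
$|\bar\xi-p(F)|\leq\eps\,p(F)/2$ except with probability $\eps/2$. Part (a)
follows.

For part (b), suppose first that the subroutine is exact. Fix a case with
$p(F)>0$ and an event $B$ concerning $R$, and let
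$X=M^{-1}\sum_i\Pr(B\cap F\mid D^{(i)})$. The posterior probability of $B$ is
$\E X/p(F)$. Given the draws, the algorithm's output satisfies $B$ with a
probability $y\in[0,1]$ such that $X=y\bar\xi$. The error in the probability
of $B$ is therefore at most $\E\,|\bar\xi/p(F)-1|$. By (\ref{eq:total}), this
has expectation at most $\eps^2/4$ over $F$. Failed estimates add at most
$\eps/10$, inexact selection of $i$ adds at most $2\eta$, and inexact
sampling adds at most $\eta$. The total is less than $\eps$.
\end{proof}

\section{Weaknesses of the Algorithm}\label{sec:weak}

Unlike quickscore, prunescore carries no guarantee for an individual case.
This cannot be repaired for networks of arbitrary depth unless
$\mathrm{NP}=\mathrm{RP}$. The following reduction adapts the hardness proofs
for secluded paths of Chechik et al.\ \cite{Chechik}.

\begin{proposition}
Approximating $p(F)$ within a factor of two is NP-hard, even with one
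positive finding and one negative finding.
\end{proposition}

\begin{proof}
Take a graph with edges $1,\ldots,m$ and a minimum vertex cover of size $c$.
Create nodes $j_0=o,j_1,\ldots,j_m$, a node $x$ for each vertex, and a node
$y$. For each edge $i$ and each endpoint $x$ of that edge, create a node
$(i,x)$. Give it an arc of probability $1/2$ from $j_{i-1}$, and arcs of
probability one to $j_i$ and to $x$. Give each $x$ an arc to $y$ of
probability $1-\lambda$, where $\lambda=4^{-m-2}$.

Let $j_m$ be positive and $y$ negative. When $j_m$ is present, the present
vertex nodes form a cover $C$, and $y$ is absent with probability
$\lambda^{|C|}$. Hence $4^{-m}\lambda^c\leq p(F)\leq\lambda^c$, and an
approximation within a factor of two determines $c$.
\end{proof}

Bounded depth is unlikely to help. Given a bipartite graph, make the left
vertices diseases of prior $1/2$. Make each right vertex the {\sc or} of its
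neighbors, and link it to a single finding with probability $1/2$. The
probability that the finding is negative is the fraction of vertex sets that
are independent. Approximating that fraction is the problem \#BIS, for which
no polynomial-time algorithm is known; see \cite{FengGuo}.

The restriction to {\sc or}-gates also matters. Take a polynomial-size
circuit from $b^2$ uniformly random bits to $b^2$ bits. Cut its output into
$b$ blocks of $b$ bits, and create one finding for each block and each of its
values. This belief network has size $2^{O(b)}$, and exactly $b$ findings are
positive. If Theorem~\ref{thm:main} held for all belief networks, even with
one round, then every polynomial-time length-preserving function of $N$ bits
could be inverted on random inputs in time $2^{O(\sqrt N)}$.

Our bounds are weak when the depth and the number of rounds are both large,
and the algorithm itself is responsible. Attach $k$ disjoint chains of
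$r\geq2$ nodes to $o$, with arc probabilities $1-1/r$. Test the chains in
parallel from their far ends, stopping on each at the first positive result.
With probability at least $1/4$, a chain yields a positive node whose child
is negative. The score is zero unless the simulated arc between them is
closed, which happens with probability $1/r$. Typical cases therefore need
$r^{\Omega(k)}$ draws. These networks are easy by other means. We do not know
whether some algorithm achieves time $2^{O(m^{+})}(n/\eps)^{O(1)}$ for all
depths and all strategies.

Finally, the guarantee assumes that patients follow the model, and that tests
are chosen only from recorded results. Multiple-valued variables are covered
only when they can be encoded by binary noisy-{\sc or} nodes. The constants in
our exponents are large, and we have not implemented the algorithm.

\section{Conclusion}

Quickscore's tolerance of negative findings rests on a product formula that
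fails once diseases interact or act through hidden states. We have shown that
the tolerance survives on average. For patients drawn from the model, negative
findings can be simulated and pruned away, even when an unknown adaptive
strategy has selected them. The cost is exponential only in the number of
positive findings, provided that either the depth of the network or the number
of rounds of testing is bounded.

\end{document}
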